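\documentclass[10pt,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\a{\boldsymbol{a}}
\def\cc{\boldsymbol{c}}
\def\vv{\boldsymbol{v}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the breakdown point of annealed IRLS in Non-Local Patch Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Local Patch Regression (NLPR) denoises a patch by minimizing a weighted sum of $p$-th powers of distances to other patches. For $0<p<1$ this cost is non-convex, and it is handled by iteratively reweighted least-squares (IRLS) with a smoothing parameter that is lowered along the way. We ask how much outlier weight this algorithm, as opposed to the minimizer it aims at, can withstand. We consider the scheme in which the smoothing parameter starts at or above the variance of the data, and is divided by $K$ whenever the step falls below a small tolerance. We find its exact worst-case breakdown point, over arbitrary positive weights, for every $K>1$, every $0<p<1$, and every dimension. It equals the optimal value $1/2$ if and only if $K\leq(\sqrt{9-3p}+\sqrt{8-2p})^2/(1-p)$, and it decays like $K^{-(1-p)/(4-2p)}$ for large $K$. Below the breakdown point, the limiting error is at most the radius of the inliers times a factor that depends only on the relative margin to breakdown. The global minimizer of the cost admits no such bound uniformly in $p$.
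\end{abstract}

\begin{IEEEkeywords}
Non-local patch regression, $\ell^p$ minimization, iteratively reweighted least-squares, annealing, graduated non-convexity, breakdown point, influence function.
\end{IEEEkeywords}

\section{Introduction}

Patch-based denoisers estimate each image patch from many other patches of the same image. In Non-Local Means (NLM) \cite{BCM2005}, the estimate is a weighted average. Near an edge, a large share of the patches come from the wrong side and act as outliers. This led Chaudhury and Singer to replace the average by the Euclidean median \cite{CS2012}, and then by a minimizer of
\begin{equation}
\label{cost}
\Phi_0(\x)=\sum_{j=1}^n w_j\lVert\x-\a_j\rVert^p \qquad (0<p<1).
\end{equation}
Here $\a_1,\ldots,\a_n\in\mathbf{R}^d$ are the patches, and the weights $w_j>0$ are normalized to sum to one. This is the non-convex regime of Non-Local Patch Regression (NLPR) \cite{CS2013}.

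The solver used in \cite{CS2013} is iteratively reweighted least-squares (IRLS). It starts from the NLM estimate $\bar\a=\sum_j w_j\a_j$ and repeatedly applies the map
\begin{equation}
\label{map}
T_\eps(\x)=\frac{1}{M(\x)}\sum_j\mu_j(\x)\,\a_j,\qquad
\mu_j(\x)=w_j\big(\lVert\x-\a_j\rVert^2+\eps\big)^{p/2-1},\qquad M=\sum_j\mu_j.
\end{equation}
For fixed $\eps>0$, Chaudhury \cite{C2013} showed that this map does not increase the smoothed cost
\begin{equation*}
\Phi_\eps(\x)=\sum_j w_j\big(\lVert\x-\a_j\rVert^2+\eps\big)^{p/2},
\end{equation*}
and studied its local convergence. In practice $\eps$ is shrunk to zero during the run. This is mentioned in \cite{C2013} as a way to gain speed, and is left out of the analysis.

However, the robustness of the output depends on how $\eps$ is shrunk. Suppose that a patch of arbitrarily small weight sits at $\bar\a$. Near this point, $\lVert T_\eps(\x)-\bar\a\rVert\leq C(\lVert\x-\bar\a\rVert^2+\eps)^{1-p/2}$, with $C$ independent of $\eps$. Since $p<1$, a run with a small fixed $\eps$ never moves farther than $\sqrt\eps$ from the NLM estimate, which is not robust at all. So how fast can $\eps$ be lowered without losing robustness, and how much is lost at a faster rate?

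We study this question for the following scheme, which we call \emph{annealed IRLS}. It is modeled on the rule of Chartrand and Yin \cite{CY2008}, from which the solver in \cite{CS2013} was adapted. Fix $\eps_0>0$, a factor $K>1$, and a tolerance $\tau>0$, and set $\eps_k=\eps_0K^{-k}$. Stage $k$ iterates $\x\leftarrow T_{\eps_k}(\x)$, and ends after the first step of length at most $\tau\sqrt{\eps_k}$. Its output $\x_k$ is the starting point of stage $k+1$. Stage $0$ starts at $\bar\a$, and we require that
\begin{equation*}
\eps_0\geq V,\qquad\text{where}\quad V=\sum_j w_j\lVert\a_j-\bar\a\rVert^2.
\end{equation*}

In Section \ref{Analysis}, we determine the breakdown point of this algorithm for all $p\in(0,1)$ and $K>1$. It stays exactly at $1/2$ up to a critical factor $K_p$, which always exceeds $33$, and is strictly smaller beyond it. The recovery guarantees for IRLS with $p<1$ in \cite{DDFG2010,PKV2022} are local. The closest result that we know of is that of Mukhoty et al.\ \cite{MGJK2019}. For a stagewise IRLS in regression with the convex absolute loss, they give a sufficient outlier level that depends on the factor between stages. We are not aware of an earlier exact breakdown point for an annealing schedule with a non-convex loss.

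\section{Breakdown Analysis}
\label{Analysis}

We first fix the outlier model. We say that the data are \emph{$(\alpha,R)$-clustered about $\cc$} if there is a set $I$ of indices (the inliers) with total weight at least $1-\alpha$ and weighted mean $\cc$, such that $\lVert\a_j-\cc\rVert\leq R$ for $j\in I$. Nothing is assumed about the other points. In the spirit of \cite{DH1983}, the \emph{breakdown point} is the supremum of those $\alpha$ for which, given $R$ and a small enough tolerance, $\limsup_k\lVert\x_k-\cc\rVert$ is bounded over all such data and all $\eps_0\geq V$.

Throughout, we write $\theta=1-p$ and $q=2-p$. A patch at distance $u\geq0$ pulls the iterate with a force proportional to the influence function
\begin{equation*}
\psi_\eps(u)=u\,(u^2+\eps)^{-q/2}=\eps^{-\theta/2}\,\psi_1(u/\sqrt\eps).
\end{equation*}
Its derivatives are
\begin{equation}
\label{deriv}
\psi_\eps'(u)=\frac{\eps-\theta u^2}{(u^2+\eps)^{q/2+1}},\qquad
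\psi_\eps''(u)=-\frac{q\,(3\eps-\theta u^2)}{(u^2+\eps)^2}\,\psi_\eps(u).
\end{equation}
Thus $\psi_\eps$ rises to a single peak at $\rho(\eps)=\sqrt{\eps/\theta}$, and then decays to zero.

The answer to our question is governed by the mixtures of two consecutive influence functions. After rescaling, these are
\begin{equation*}
H_\lambda=\psi_1+\lambda\psi_K\qquad(\lambda\geq0).
\end{equation*}
Define
\begin{equation*}
K_p=\frac{\big(\sqrt{9-3p}+\sqrt{8-2p}\,\big)^2}{1-p}.
\end{equation*}
We will see that for $K\leq K_p$ every mixture has a single peak. In this case, we set $\gamma=1$. For $K>K_p$, exactly one mixture has two peaks of equal height. We then let $\gamma\in(0,1)$ be the height of the valley between them, divided by the height of the peaks. In both cases, we set
\begin{equation*}
\alpha^\star=\alpha^\star(p,K)=\frac{\gamma}{1+\gamma}.
\end{equation*}

\begin{theorem}
\label{main}
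Let $0<p<1$ and $K>1$. In every dimension, annealed IRLS has breakdown point $\alpha^\star$. More precisely:
\begin{enumerate}
\item Let $0<\alpha<\alpha^\star$ and $\beta=1-\alpha/\alpha^\star$. If the data are $(\alpha,R)$-clustered about $\cc$, $\eps_0\geq V$, and $\tau\leq\beta/(4\sqrt K)$, then
\begin{equation*}
\lVert\x_k-\cc\rVert\leq\max\Big\{\sqrt{\frac{\eps_k}{1-p}},\ \frac{5000\,R}{\sqrt\beta}\Big\}\qquad(k\geq0).
\end{equation*}
\item Let $\alpha^\star<\alpha<1$. There are data consisting of at most three collinear points, $(\alpha,0)$-clustered about a point $\cc$, and an $\eps_0\geq V$, such that $\liminf_k\lVert\x_k-\cc\rVert>0$ for all sufficiently small $\tau$.
\item We have $\alpha^\star=1/2$ if and only if $K\leq K_p$. For fixed $p$ and $K\to\infty$, we have $\alpha^\star\sim c_pK^{-(1-p)/(4-2p)}$ with a constant $c_p>0$.
\end{enumerate}
\end{theorem}

Multiplying the data by $s$ and $\eps_0$ by $s^2$ multiplies all the iterates by $s$. Hence the error in the second part can be made arbitrarily large. The factor $K_p$ increases with $p$, from $17+12\sqrt2\approx33.97$ to infinity. In particular, the choice $K=10$ of \cite{CY2008} has breakdown point $1/2$ for every $p$. With $\tau=1/100$, it tolerates any outlier weight up to $0.43$.

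We will use one fact from the majorize-minimize analysis in \cite{VE1980,C2013}. The concavity of $s\mapsto s^{p/2}$ gives, for all $\x$ and $\y$,
\begin{equation}
\label{MM}
\Phi_\eps(\y)\leq\Phi_\eps(\x)+\frac p2M(\x)\Big(\lVert\y-T_\eps(\x)\rVert^2-\lVert\x-T_\eps(\x)\rVert^2\Big).
\end{equation}
The iterates lie in the convex hull of the data, on which $M$ has a positive lower bound. Taking $\y=T_\eps(\x)$ in \eqref{MM}, we see that every stage ends after finitely many steps.

\subsection{Mixtures of influence functions}

We begin by justifying the definition of $\gamma$.

\begin{proposition}
\label{mix}
If $K\leq K_p$, every $H_\lambda$ has a single local maximum. If $K>K_p$, there is exactly one value $\lambda^\star$ for which $H_\lambda$ has more than one global maximizer. It has two, $u_1$ and $u_2$, with a single local minimizer $u_0$ between them, and
\begin{equation*}
\rho(1)<u_1<u_0<u_2<\rho(K).
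\end{equation*}
In both cases, for every $r\in[\rho(1),\rho(K))$ there is a $\lambda\geq0$ such that
\begin{equation}
\label{cert}
H_\lambda(r)\geq\gamma\max_{u\geq0}H_\lambda(u).
\end{equation}
\end{proposition}

As is usual for mixtures \cite{K1991}, we look at the ratio of the two derivatives. Every $H_\lambda$ increases on $[0,\rho(1)]$ and decreases on $[\rho(K),\infty)$. In between, $\psi_K'>0$ and $H_\lambda'=(\lambda-\Lambda)\psi_K'$, where
\begin{equation*}
\Lambda(u)=-\frac{\psi_1'(u)}{\psi_K'(u)}=\frac{\theta v-1}{K-\theta v}\Big(\frac{v+K}{v+1}\Big)^{q/2+1},\qquad v=u^2.
\end{equation*}
This function starts at $0$ and tends to infinity as $u\to\rho(K)$. Logarithmic differentiation shows that $\Lambda'$ has the sign of
\begin{align}
Q(v)&=\theta(v+K)(v+1)-(q/2+1)(\theta v-1)(K-\theta v)\label{Q}\\
&=\frac q2\Big[\theta(3-p)v^2-\theta(K+1)v+3K\Big].\nonumber
\end{align}
The discriminant of $Q$ is non-positive exactly when $\theta(K+1)^2\leq12(3-p)K$, that is, when $K\leq K_p$. In this case $\Lambda$ is strictly increasing. So $H_\lambda$ has a single peak, and this peak is at $r$ if we take $\lambda=\Lambda(r)$. This gives \eqref{cert}.

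Now let $K>K_p$. Then $Q$ has two positive roots, and \eqref{Q} shows that both lie in $(1/\theta,K/\theta)$. Hence $\Lambda$ rises to a value $\lambda_+$, falls to a value $\lambda_->0$, and then rises again. For $\lambda\notin(\lambda_-,\lambda_+)$, the mixture has a single peak. For $\lambda\in[\lambda_-,\lambda_+]$, let $u_1(\lambda)$ and $u_2(\lambda)$ be the smallest and largest solutions of $\Lambda(u)=\lambda$, and put
\begin{equation*}
\Delta(\lambda)=H_\lambda(u_2(\lambda))-H_\lambda(u_1(\lambda))=\int_{u_1(\lambda)}^{u_2(\lambda)}(\lambda-\Lambda)\,\psi_K'\,du.
\end{equation*}
For $\lambda_-<\lambda<\lambda_+$, these two solutions are the peaks of $H_\lambda$, and the third solution is the valley. We have $\Delta(\lambda_-)<0<\Delta(\lambda_+)$ and $\Delta'(\lambda)=\psi_K(u_2(\lambda))-\psi_K(u_1(\lambda))>0$. So $\Delta$ has a unique zero $\lambda^\star$, and we set $u_i=u_i(\lambda^\star)$.

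For $r\in[u_1,u_2]$, the bound \eqref{cert} holds with $\lambda=\lambda^\star$ by the definition of $\gamma$. For $r<u_1$, take $\lambda=\Lambda(r)<\lambda^\star$. Then $r$ is either the only peak of $H_\lambda$, or the left one of two peaks with $\Delta(\lambda)<0$. Either way, it is a global maximizer. For $r>u_2$, take $\lambda=\Lambda(r)>\lambda^\star$ and argue in the same way with the right peak. This proves Proposition \ref{mix}.

We can now settle the third part of Theorem \ref{main}, of which only the asymptotic formula remains. Write $\lambda=\zeta K^{\theta/2}$, so that $H_\lambda(u)=\psi_1(u)+\zeta\psi_1(u/\sqrt K)$, and let $A=\max\psi_1$. As $K\to\infty$, uniformly for $\zeta\in[1/2,2]$, the second term tends to zero on $u\leq K^{1/4}$, and the first tends to zero on $u\geq K^{1/4}$. So there are two peaks, of heights $A+o(1)$ and $\zeta A+o(1)$, at positions of order $1$ and $\sqrt K$. Since $\Delta$ is increasing, the value of $\zeta$ that corresponds to $\lambda^\star$ tends to $1$.

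The valley has height at most $H_{\lambda^\star}(K^{1/4})=o(1)$, which forces $u_0\to\infty$ and $u_0/\sqrt K\to0$. In this regime, $H_{\lambda^\star}(u)\sim u^{-\theta}+u/\sqrt K$. The right-hand side is smallest at $u=(\theta\sqrt K)^{1/q}$, which belongs to the same regime. Therefore
\begin{equation*}
\alpha^\star\sim\gamma\sim\frac qA\,(\theta\sqrt K)^{-\theta/q},
\end{equation*}
as claimed.

\subsection{Reduction to one dimension}

In this subsection and the next, we work under the hypotheses of the first part of Theorem \ref{main}. We take $\cc=0$, and set
\begin{equation*}
d_j=\lVert\a_j\rVert,\qquad W=\alpha/\gamma,\qquad L=3R/\sqrt\beta.
\end{equation*}
Note that $W\geq\alpha$ and $W+\beta=1-\alpha$. We compare the inward and outward forces on the sphere of radius $r$ using the function
\begin{equation}
\label{N}
N_\eps(r)=W\psi_\eps(r)-\sum_{j\notin I}w_j\,\psi_\eps\big((d_j-r)_+\big),
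\end{equation}
where $s_+=\max(s,0)$.

\begin{proposition}
\label{trap}
Let $r>0$ and $r\geq L$. If $\lVert\y\rVert\leq r$, then
\begin{equation*}
M(\y)\big(r-\lVert T_\eps(\y)\rVert\big)\geq N_\eps(r)+\tfrac23\beta\,\psi_\eps(r).
\end{equation*}
\end{proposition}

To see this, choose a unit vector $\vv$ with $\vv^TT_\eps(\y)=\lVert T_\eps(\y)\rVert$. The left-hand side equals $\sum_j\mu_j(\y)(r-\vv^T\a_j)$. An outlier with $d_j\leq r$ contributes a non-negative term. An outlier with $d_j>r$ contributes at least $-w_j\psi_\eps(d_j-r)$, because $\lVert\y-\a_j\rVert\geq d_j-r$.

Let $w_I\geq W+\beta$ be the total weight of the inliers. Since they have mean zero and $r\geq R$, the numbers $\pi_j=w_j(r-\vv^T\a_j)/(w_Ir)$, $j\in I$, are non-negative and sum to one. Moreover,
\begin{equation*}
\sum_{j\in I}\pi_j\lVert\y-\a_j\rVert^2=\lVert\y\rVert^2+\sum_{j\in I}\pi_jd_j^2+\frac{2}{w_Ir}\sum_{j\in I}w_j(\vv^T\a_j)(\y^T\a_j)\leq r^2+3R^2.
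\end{equation*}
By Jensen's inequality and $q\leq2$, the inliers contribute at least
\begin{equation*}
w_Ir\,(r^2+3R^2+\eps)^{-q/2}\geq w_I\Big(1-\frac{3R^2}{r^2}\Big)\psi_\eps(r)\geq(W+\beta)\Big(1-\frac\beta3\Big)\psi_\eps(r)\geq\Big(W+\frac23\beta\Big)\psi_\eps(r).
\end{equation*}
Adding up the contributions proves Proposition \ref{trap}.

Next we show that, up to the peak of $\psi_\eps$, the outliers cannot regain the advantage once they have lost it.

\begin{proposition}
\label{cross}
Let $N_\eps$ be any function of the form \eqref{N} with $W>0$ and $\sum_{j\notin I}w_j\leq W$, and let $\rho=\rho(\eps)$. Then $N_\eps(\rho)\geq0$. If $N_\eps(r)\geq0$ for some $r\in[0,\rho]$, then $N_\eps\geq0$ on $[r,\rho]$. Moreover,
\begin{equation}
\label{skew}
\psi_\eps(\rho-s)\leq\psi_\eps(\rho+s)\qquad(0\leq s\leq\rho).
\end{equation}
\end{proposition}

The first assertion holds because $\rho$ maximizes $\psi=\psi_\eps$. For the others, we compare $\psi$ with a sine wave, in the manner of Sturm. By \eqref{deriv}, $\psi''=-g\psi$, where $g$ decreases on $[0,\sqrt3\rho]$ to zero and is negative afterwards. Let $\omega=\sqrt{g(\rho)}$. Then $g-\omega^2$ and $\psi'$ both have the sign of $\rho-u$, and so
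\begin{equation*}
\big(\psi'^2+\omega^2\psi^2\big)'=2\psi\psi'\,(\omega^2-g)\leq0.
\end{equation*}
Put $\chi(y)=\omega\sqrt{\psi(\rho)^2-y^2}$ for $0\leq y\leq\psi(\rho)$. Comparing $\psi'^2+\omega^2\psi^2$ with its value at $\rho$, we get
\begin{equation}
\label{sine}
\psi'\geq\chi(\psi)\ \text{ on }[0,\rho],\qquad\lvert\psi'\rvert\leq\chi(\psi)\ \text{ on }[\rho,\infty).
\end{equation}
Thus the angle $\phi=\arccos(\psi/\psi(\rho))$ satisfies $\phi(\rho-s)\geq\omega s\geq\phi(\rho+s)$, which gives \eqref{skew}.

Now write $N_\eps=W(\psi-F)$. Then $F(r)$ is a convex combination of the numbers $\psi((d_j-r)_+)$ and $0$. By \eqref{sine}, $-\psi'\leq\chi(\psi)$ everywhere. Since $\chi$ is concave and non-negative, we have, except at the points $d_j$,
\begin{equation*}
F'(r)\leq\sum_{j\notin I}\frac{w_j}{W}\,\chi\big(\psi((d_j-r)_+)\big)\leq\chi(F(r)).
\end{equation*}
As $\chi$ is decreasing, it follows that $F'\leq\chi(F)\leq\chi(\psi)\leq\psi'$ wherever $F>\psi$ in $[0,\rho]$. So the continuous function $F-\psi$ is non-increasing on every subinterval of $[0,\rho]$ on which it is positive. It therefore cannot pass from a non-positive value to a positive one. This proves Proposition \ref{cross}.

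\subsection{Recovery below the threshold}

Write $\rho_k=\rho(\eps_k)$ and $N_k=N_{\eps_k}$, with $\rho_{-1}=\sqrt K\rho_0$. Let $B_r$ be the closed ball of radius $r$ about the origin. We call $r>0$ a \emph{barrier} for stage $k$ if $r\geq L$ and $N_k(r)\geq0$. A barrier has two properties:
\begin{itemize}
\item[(i)] $T_{\eps_k}$ maps $B_r$ into itself.
\item[(ii)] If $\rho_{k+1}\leq r\leq\rho_{k-1}$, the last step of stage $k$ cannot start at a point of norm $r$.
\end{itemize}
The first is immediate from Proposition \ref{trap}. For the second, note that $\psi_1(u)/u$ is decreasing and $u\psi_1(u)$ is increasing. Since $r/\sqrt{\eps_k}$ is within a factor $\sqrt K$ of the peak of $\psi_1$, and $\max\psi_1\geq\psi_1(1)\geq1/2$, we get $\psi_1(r/\sqrt{\eps_k})\geq1/(2\sqrt K)$. Also, $M\leq\eps_k^{-q/2}$. By Proposition \ref{trap}, a step from a point of norm $r$ has length at least
\begin{equation*}
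\frac23\beta\sqrt{\eps_k}\,\psi_1(r/\sqrt{\eps_k})\geq\frac{\beta\sqrt{\eps_k}}{3\sqrt K}>\tau\sqrt{\eps_k}.
\end{equation*}

The factor $K$ enters through the fact that the same outliers act in two consecutive stages. Let $\rho_{k+1}\leq r<\rho_k$. By \eqref{cert} and rescaling, there is a $\lambda\geq0$ for which $H=\psi_{\eps_{k+1}}+\lambda\psi_{\eps_k}$ satisfies $H(r)\geq\gamma\max H$. Then
\begin{equation*}
N_{k+1}(r)+\lambda N_k(r)\geq WH(r)-\alpha\max H\geq0.
\end{equation*}
Consequently,
\begin{equation}
\label{handover}
N_k(r)<0\quad\Longrightarrow\quad N_{k+1}(r)\geq0\qquad(\rho_{k+1}\leq r<\rho_k).
\end{equation}

\begin{proposition}
\label{track}
We have $\lVert\x_k\rVert\leq\rho_k$ whenever $\rho_k\geq L$. If $L>0$, the first stage with $\rho_k<L$ starts or ends in $B_L$.
\end{proposition}

We prove this by induction, using the following statement.
\begin{itemize}
\item[$(S_k)$] Stage $k$ starts in $B_\ell$ for some $\ell\in[\rho_k,\rho_{k-1}]$ such that $N_k\geq0$ on $[\rho_k,\ell]$.
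\end{itemize}
Since $\bar\a=\sum_{j\notin I}w_j\a_j$, the Cauchy--Schwarz inequality gives $\lVert\bar\a\rVert^2\leq\alpha\sum_jw_jd_j^2=\alpha(V+\lVert\bar\a\rVert^2)$. As $\alpha<1/2$, we get $\lVert\bar\a\rVert^2\leq V\leq\rho_0^2$. So $(S_0)$ holds with $\ell=\rho_0$.

Suppose that $(S_k)$ holds and $\rho_k\geq L$. Let $r_k$ be the smallest $r\in[\rho_{k+1},\rho_k]$ with $N_k(r)\geq0$. By Proposition \ref{cross} and $(S_k)$, every $r$ between $\max(r_k,L)$ and $\ell$ is a barrier. By (i), the stage stays in $B_\ell$. By (ii), its last step starts at a point of norm less than $\max(r_k,L)$. Using (i) again,
\begin{equation*}
\lVert\x_k\rVert\leq\max(r_k,L)\leq\rho_k.
\end{equation*}
Next, $N_{k+1}\geq0$ on $[\rho_{k+1},r_k]$. This follows from \eqref{handover} and continuity if $r_k>\rho_{k+1}$, and from Proposition \ref{cross} if $r_k=\rho_{k+1}$. Hence $(S_{k+1})$ holds with $\ell=r_k$, provided that $r_k\geq L$. This is automatic when $\rho_{k+1}\geq L$, and the first assertion follows.

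Now let $k$ be the first index with $\rho_k<L$. If $k=0$ or $r_{k-1}\leq L$, then stage $k$ starts in $B_L$. Otherwise, $(S_k)$ holds with $\ell>L$, so every $r\in[L,\ell]$ is a barrier. As before, (i) and (ii) give $\x_k\in B_L$. This proves Proposition \ref{track}.

This settles the first part of Theorem \ref{main} when $R=0$. When $R>0$, the annealing continues below the scale of the inliers, and we must show that a chain of outliers cannot then lead the iterates away.

\begin{proposition}
\label{floor}
Suppose that $\rho_k<L$, and that stage $k$ starts or ends at a point $\z\in B_L$. Then all later iterates lie in $B_{1536L}$.
\end{proposition}

We rescale so that $L=1$. Then $R\leq1$, and $\eps\leq\theta$ from stage $k$ on. Let $D>1$ be the norm of a later iterate. We distinguish two cases.

Suppose first that $p\geq1/3$. By (i), every $r\in[1,D)$ fails to be a barrier for some $\eps\leq\theta$. For such $\eps$, we have $\psi_\eps(r)\geq r^{-\theta}/(1+\theta)$, while $\psi_\eps(u)\leq u^{-\theta}$ for all $u>0$. Since $W\geq\alpha$, this gives
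\begin{equation*}
\frac{\alpha\,r^{-\theta}}{1+\theta}\leq\sum_{j\notin I,\ d_j>r}w_j(d_j-r)^{-\theta}\qquad(1\leq r<D).
\end{equation*}
As in the solution of Abel's integral equation, we multiply by $(r-1)^{-p}$ and integrate over $(1,D)$. On the right, we use
\begin{equation*}
\int_1^{d_j}(r-1)^{-p}(d_j-r)^{-\theta}\,dr=\frac{\pi}{\sin\pi p}\leq\frac1{p\theta}\qquad(d_j>1).
\end{equation*}
On the left, we substitute $s=1-1/r$. With $S=1-1/D$, we get
\begin{equation*}
\int_1^Dr^{-\theta}(r-1)^{-p}\,dr=\int_0^S\Big(s^{\theta-1}+\frac{s^\theta}{1-s}\Big)ds\geq\frac{S^\theta}{\theta}+\log D-S\geq\frac1\theta+\log(D-1)-1,
\end{equation*}
where we used $s^\theta\geq s$ and $S^\theta\geq1+\theta\log S$. Therefore
\begin{equation*}
\log(D-1)\leq1+\frac{1+\theta}{p\theta}-\frac1\theta=1+\frac2p\leq7,
\end{equation*}
and $D<1100$.

Suppose next that $p<1/3$. Join the iterates from $\z$ onwards by segments. By \eqref{MM}, and since $\Phi_\eps$ increases with $\eps$, every point $\y$ on this path satisfies
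\begin{equation*}
\Phi_0(\y)\leq\Phi_{\eps_k}(\z)\leq\sum_jw_j(d_j+2)^p.
\end{equation*}
The path meets the sphere of radius $r$ for every $r\in[1,D]$. Hence $\sum_jw_j\lvert d_j-r\rvert^p\leq\sum_jw_j(d_j+2)^p$ for these $r$. The same inequality is trivial for $r\in[-2,1]$. In terms of $b_j=(d_j+2)/(D+2)$, it reads
\begin{equation*}
\sum_jw_j\big(\lvert b_j-s\rvert^p-b_j^p\big)\leq0\qquad(0\leq s\leq1).
\end{equation*}
Since $(b-s)^p-b^p$ is non-decreasing in $b\geq1$, we may replace each $b_j$ by $\min(b_j,1)$. For $b\in[0,1]$,
\begin{equation*}
\int_0^1\lvert b-s\rvert^p\,ds\geq\frac{2^{-p}}{1+p}\geq(2e)^{-p}.
\end{equation*}
The inliers carry at least half of the weight, and they have $b_j\leq\eta$, where $\eta=3/(D+2)<1$. Integrating over $s$, we obtain $(2e)^{-p}\leq(1+\eta^p)/2$. By the power mean inequality,
\begin{equation*}
\Big(\frac{9}{16}\Big)^3<\frac1{2e}\leq\Big(\frac{1+\eta^p}{2}\Big)^{1/p}\leq\Big(\frac{1+\eta^{1/3}}{2}\Big)^3.
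\end{equation*}
Thus $\eta>1/512$ and $D<1536$. This proves Proposition \ref{floor}.

Since $1536L\leq5000R/\sqrt\beta$, Propositions \ref{track} and \ref{floor} give the first part of Theorem \ref{main}.

\subsection{Failure above the threshold}

It remains to prove the second part. If $K\leq K_p$, then $\alpha>1/2$. We take two distinct points of weight $1/2$ and call one of them $\cc$. The iterates never leave the midpoint.

So let $K>K_p$, and let $u_1<u_0<u_2$ be as in Proposition \ref{mix}. The ratio $\psi_K/\psi_1$ is strictly increasing. Hence there are $\nu_1,\nu_2>0$ such that
\begin{equation}
\label{balance}
\nu_1\psi_\eps(u_1)+\nu_2\psi_\eps(u_2)=\psi_\eps(u_0)\qquad\text{for }\eps=1\text{ and }\eps=K.
\end{equation}
The same relation then holds for $H_{\lambda^\star}$, which shows that $\nu_1+\nu_2=\gamma$. On the real line, we place one inlier and two outliers at
\begin{equation*}
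a_0=0,\qquad a_1=u_0+u_1,\qquad a_2=u_0+u_2,
\end{equation*}
with weights $w_0,w_1,w_2$ proportional to $1,\kappa\nu_1,\kappa\nu_2$. The outlier weight is $\kappa\gamma/(1+\kappa\gamma)$. We choose $\kappa>1$ so close to $1$ that this weight is less than $\min(\alpha,1/2)$, and that
\begin{equation}
\label{weak}
w_2\psi_K(u_2)<w_0\psi_K(u_0).
\end{equation}
Finally, we take $\eps_0=K^m\geq V$ with an integer $m\geq1$, so that $\eps_{m-1}=K$ and $\eps_m=1$.

\begin{proposition}
\label{fail}
For these data and all sufficiently small $\tau$, we have $x_k\geq u_0$ for every $k\geq m-1$.
\end{proposition}

We first note that
\begin{equation}
\label{pull}
w_1\psi_\eps(u_1)+w_2\psi_\eps(u_2)>w_0\psi_\eps(u_0)\qquad\text{for }\eps=K\text{ and all }\eps\leq1.
\end{equation}
Indeed, in terms of $\xi=1/(u_0^2+\eps)$,
\begin{equation*}
\sum_{i=1}^2\nu_i\frac{\psi_\eps(u_i)}{\psi_\eps(u_0)}=\sum_{i=1}^2\nu_i\frac{u_i}{u_0}\big(1+(u_i^2-u_0^2)\xi\big)^{-q/2}.
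\end{equation*}
This is convex in $\xi$, and it equals $1$ at $\eps=K$ and $\eps=1$ by \eqref{balance}. So it is at least $1$ for $\eps\leq1$, and \eqref{pull} follows from $\kappa>1$.

Next we find invariant intervals for the values of $\eps$ in \eqref{pull}. The ratio $f_i=\mu_i/\mu_0$ is increasing on $[0,a_i]$, and by \eqref{map},
\begin{align*}
T_\eps(y)\geq u_0&\iff f_1(y)u_1+f_2(y)u_2\geq u_0,\\
T_\eps(y)>a_1&\iff f_2(y)(a_2-a_1)>a_1.
\end{align*}
The first condition holds at $y=u_0$ by \eqref{pull}, and hence on all of $[u_0,a_1]$. At $y=a_1$, the second condition reads
\begin{equation}
\label{open}
w_2\psi_\eps(a_2-a_1)>w_0\psi_\eps(a_1).
\end{equation}
If \eqref{open} fails, then $T_\eps$ maps $[u_0,a_1]$ into itself. If it holds, then $T_\eps>a_1$ on $[a_1,a_2]$, so $T_\eps$ maps $[u_0,a_2]$ into itself.

Suppose that \eqref{open} holds for some $\eps\leq1$. Since $w_2<w_0$ and $\psi_\eps$ decreases on $[a_1,\infty)$, we must have $a_2-a_1<a_1$. The ratio $\psi_\eps(a_2-a_1)/\psi_\eps(a_1)$ then grows as $\eps$ decreases, so \eqref{open} holds for all smaller $\eps$ as well. It follows that if $x_{m-1}\in[u_0,a_1]$, then all later iterates are at least $u_0$.

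We are left with stage $m-1$, in which $\eps=K$. Let $\rho=\rho(K)$. On $[0,u_0]$, the quantity $M(y)(y-T_K(y))$ is the function \eqref{N} with $W=w_0$. It is negative at $u_0<\rho$ by \eqref{pull}. By Proposition \ref{cross}, it is negative on all of $[0,u_0]$. On $[a_1,a_2]$, we have
\begin{equation}
\label{right}
M(y)(y-T_K(y))\geq w_0\psi_K(y)-w_2\psi_K(a_2-y)>0.
\end{equation}
For $y\leq\rho$, the last inequality follows from \eqref{weak}, because $y\geq u_0$ and $a_2-y\leq u_2<\rho$. For $y>\rho$, we use $a_2<2\rho$ and \eqref{skew} to get $\psi_K(a_2-y)\leq\psi_K(2\rho-y)\leq\psi_K(y)$, and then $w_2<w_0$.

By compactness, $\lvert T_K(y)-y\rvert$ is bounded away from zero on $[0,u_0]\cup[a_1,a_2]$. All iterates lie in $[0,a_2]$. So for small $\tau$, the last step of stage $m-1$ starts in $(u_0,a_1)$. Taking $y=a_1$ in \eqref{right} shows that \eqref{open} fails for $\eps=K$. Hence this step ends in $[u_0,a_1]$. This completes the proof of Proposition \ref{fail} and of Theorem \ref{main}.

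\section{Discussion}
\label{Discussion}

Annealing is usually viewed as a heuristic for finding a global minimizer. This is the case for graduated non-convexity \cite{BZ1987} and for annealed M-estimators \cite{L1996,FW2008}. Theorem \ref{main} shows that its output can be more robust than the global minimizer. On the line, $\Phi_0$ is strictly concave between data points, so it is minimized at one of them. For distinct points, $\Phi_0(a_j)\to1-w_j$ as $p\to0$. Take ten distinct inliers of weight $0.09$ each, and one outlier of weight $0.1$. However far away the outlier is, it is the global minimizer of \eqref{cost} for all small $p$. On the same data, annealed IRLS with $K=10$, $\tau=1/100$, and $\eps_0\geq V$ ends within a fixed multiple of $R$ from the inliers, for every $p$. Our constant $5000$ is crude. For $K\leq K_p$, however, the order $R/\sqrt{1-2\alpha}$ is the same as in the standard bound for the Euclidean median \cite{M2015}.

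It is known from practice that too fast a schedule can make graduated non-convexity fail; see the survey \cite{Z2026}. The global guarantees for IRLS with decreasing smoothing in \cite{MGJK2019,PKV2022,LLMZ2025} concern sums of unsquared distances, that is, $p=1$, in regression and subspace recovery. Those problems have a richer geometry than ours, and the conditions given there for the success of the algorithm are sufficient ones. The exact threshold found here comes from treating two stages together in \eqref{handover}. The mixture that excludes failure below $\alpha^\star$ also specifies, through its two peaks, where to place the outliers above $\alpha^\star$.

The iteration \eqref{map} also makes sense for $p\leq0$. It gives the Cauchy weights at $p=0$ and the Geman--McClure weights at $p=-2$. The stages still terminate, by the analogue of \eqref{MM} for the concave functions $\log s$ and $-s^{p/2}$. Otherwise, we used $p>0$ only to handle $R>0$ and to obtain an explicit tolerance. Hence the first two parts of Theorem \ref{main} remain valid for $p\leq0$, provided that $R=0$ and $\tau$ is small enough in terms of $p$, $K$, and $\beta$. The critical factors are $K_0=17+12\sqrt2$ and $K_{-2}=9+4\sqrt5\approx17.94$. For $p=0$, the whole curve is elementary. The mixture with $\lambda=\sqrt K$ is proportional to $v/(v^2+b^2)$, where $v=uK^{-1/4}+K^{1/4}/u\geq2$ and $b=K^{1/4}-K^{-1/4}$. This gives
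\begin{equation*}
\alpha^\star(0,K)=\frac{4b}{(b+2)^2}\qquad(K\geq K_0),
\end{equation*}
which is about $0.485$ for $K=100$, and $0.280$ for $K=10^4$.

Two limitations should be kept in mind. First, we allow arbitrary positive weights, as in \cite{C2013}. The guarantee therefore covers the NLM weights, but we have not required the weights in the counterexample to be of that form. Second, we let each stage settle before lowering $\eps$. We do not know the breakdown point of the variant that lowers $\eps$ after every single step.

\begin{thebibliography}{99}

\bibitem{BCM2005}
A. Buades, B. Coll, and J.-M. Morel, ``A review of image denoising algorithms, with a new one,'' \emph{Multiscale Modeling and Simulation}, vol. 4, pp. 490--530, 2005.

\bibitem{CS2012}
K. N. Chaudhury and A. Singer, ``Non-local Euclidean medians,'' \emph{IEEE Signal Processing Letters}, vol. 19, pp. 745--748, 2012.

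\bibitem{CS2013}
K. N. Chaudhury and A. Singer, ``Non-local patch regression: Robust image denoising in patch space,'' in \emph{Proc. IEEE ICASSP}, 2013. arXiv:1211.4264.

\bibitem{C2013}
K. N. Chaudhury, ``On the convergence of the IRLS algorithm in Non-Local Patch Regression,'' arXiv:1303.0417, 2013.

\bibitem{CY2008}
R. Chartrand and W. Yin, ``Iteratively reweighted algorithms for compressive sensing,'' in \emph{Proc. IEEE ICASSP}, pp. 3869--3872, 2008.

\bibitem{DDFG2010}
I. Daubechies, R. DeVore, M. Fornasier, and C. S. G\"unt\"urk, ``Iteratively reweighted least squares minimization for sparse recovery,'' \emph{Communications on Pure and Applied Mathematics}, vol. 63, pp. 1--38, 2010.

\bibitem{PKV2022}
L. Peng, C. K\"ummerle, and R. Vidal, ``Global linear and local superlinear convergence of IRLS for non-smooth robust regression,'' in \emph{Proc. NeurIPS}, 2022. arXiv:2208.11846.

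\bibitem{MGJK2019}
B. Mukhoty, G. Gopakumar, P. Jain, and P. Kar, ``Globally-convergent iteratively reweighted least squares for robust regression problems,'' in \emph{Proc. AISTATS}, 2019. arXiv:2006.14211.

\bibitem{DH1983}
D. L. Donoho and P. J. Huber, ``The notion of breakdown point,'' in \emph{A Festschrift for Erich L. Lehmann}, pp. 157--184, Wadsworth, 1983.

\bibitem{VE1980}
H. Voss and U. Eckhardt, ``Linear convergence of generalized Weiszfeld's method,'' \emph{Computing}, vol. 25, pp. 243--251, 1980.

\bibitem{K1991}
J. H. B. Kemperman, ``Mixtures with a limited number of modal intervals,'' \emph{Annals of Statistics}, vol. 19, pp. 2120--2144, 1991.

\bibitem{BZ1987}
A. Blake and A. Zisserman, \emph{Visual Reconstruction}. MIT Press, 1987.

\bibitem{L1996}
S. Z. Li, ``Robustizing robust M-estimation using deterministic annealing,'' \emph{Pattern Recognition}, vol. 29, pp. 159--166, 1996.

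\bibitem{FW2008}
R. Fr\"uhwirth and W. Waltenberger, ``Redescending M-estimators and deterministic annealing, with applications to robust regression and tail index estimation,'' arXiv:1006.3707.

\bibitem{M2015}
S. Minsker, ``Geometric median and robust estimation in Banach spaces,'' \emph{Bernoulli}, vol. 21, pp. 2308--2335, 2015.

\bibitem{Z2026}
Z. Zhao et al., ``Advances in global solvers for 3D vision,'' arXiv:2602.14662, 2026.

\bibitem{LLMZ2025}
G. Lerman, K. Li, T. Maunu, and T. Zhang, ``Global convergence of iteratively reweighted least squares for robust subspace recovery,'' arXiv:2506.20533, 2025.

\end{thebibliography}

\end{document}
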